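# A sharp escape limit for unicycle tracking with the spatial group error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial, or right-invariant, group error leads to a simple gradient tracking controller for the kinematic unicycle. The existing analysis of this controller concerns bounded desired trajectories. In this paper, we ask how fast the desired position $p_d$ can leave the origin and still be tracked. We consider desired trajectories of speed at most $\bar v$ for which $\|p_d(t)\|^2/t$ has a limit $C\in(0,\infty]$, and we compute a finite critical value $C_*(\bar v)$ in closed form. If $C>C_*(\bar v)$, tracking fails from almost every initial state, whatever the shape of the trajectory. For each $C<C_*(\bar v)$, some such trajectory is tracked from almost every initial state. We also determine exactly which constant-speed involute spirals are tracked almost-globally. Moving the origin away from the centre of a spiral can turn divergence into convergence.

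## 1 Introduction

Many tasks of a wheeled robot have no natural outer boundary. A vehicle on a road travels ever further from its starting point, and a search robot covers a growing disc along an outward spiral. Controllers built on the body-fixed error, such as those of Kanayama et al. (1990) and Jiang and Nijmeijer (1997), are indifferent to this, because their error dynamics do not contain the desired position.

In Hampsey et al. (2023), a unicycle controller is built on the spatial error instead. This error is constant under feed-forward control, an instance of the synchrony studied in Lageman et al. (2010), so a projected gradient suffices as a correction. The convergence analysis covers bounded, persistently exciting trajectories, and a simulation shows slower convergence when an ellipse is moved off the origin. In Hampsey et al. (2024), the design is extended to other Lie groups, again under persistent excitation. Gradient flows with weaker excitation have been studied in adaptive control. In Barabanov and Ortega (2017), separate necessary and sufficient conditions are given for the convergence of linear flows. In Chitour et al. (2020), the worst decay rate over a class of exciting signals is found up to a constant factor.

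These results do not decide whether an escaping trajectory is tracked. Such a trajectory is never persistently exciting if its speed is bounded, and its regressor is unbounded. Moreover, convergence of the spatial error is no longer enough, since a small rotation about the origin is a large displacement far from it. To our knowledge the question has not been studied.

In this paper, we show that the controller has an escape limit of order $\sqrt t$, and we find the exact constant among trajectories for which $\|p_d\|^2/t$ converges. The constant tends to $4$ at low speed and grows like $2^{7/4}\bar v^{3/2}$ at high speed. In particular, a bounded-speed trajectory with a nonzero mean velocity is tracked from almost no initial state, for any origin and any constant values of the two gains. We then give a necessary and sufficient condition for almost-global tracking of constant-speed involute spirals, with the exponent of the position error. All of these results concern the full nonlinear closed loop.

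The tools are classical: time-scale separation and averaging (Khalil, 2002), indefinite Lyapunov functions (Chetaev, 1961), S-procedure multipliers (Boyd et al., 1994), limiting equations (Artstein, 1977), and summable perturbations of linear systems (Levinson, 1948). The versions that we need are proved here.

## 2 Preliminaries

Let $R(\theta)\in\mathbf{SO}(2)$ be the rotation by $\theta$, and let $J=R(\pi/2)$. A heading $\theta$ and a position $p$ define the element
$$X=\begin{pmatrix}R(\theta)&p\\0&1\end{pmatrix}\in\mathbf{SE}(2).$$
The terms *null* and *almost every* refer to Lebesgue measure on $\mathrm S^1\times\mathbb R^2$. Angles near zero are identified with small real numbers.

We call $Z\subset\mathbb R^3$ *thin* if all differences of points of $Z$ avoid a fixed nonempty open cone. A thin set lies in a Lipschitz graph over a plane, so it is null.

The *critical rate* $C_*(\bar v)$ is defined through a parameter $\lambda>2$ as follows.

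| Range | $\lambda$ | $\bar v^2$ | $C_*(\bar v)$ |
|---|---|---|---|
| I | $2<\lambda\le1+\sqrt5$ | $2\sqrt{\lambda(\lambda-2)}-\lambda+2$ | $2\lambda$ |
| II | $1+\sqrt5<\lambda<3+\sqrt5$ | $(\lambda-1)(\lambda-2)$ | $\lambda\sqrt{\lambda(\lambda-2)}$ |
| III | $\lambda\ge3+\sqrt5$ | $\lambda^2/2$ | $2\lambda\sqrt{\lambda-1}$ |

The last two columns are continuous and strictly increasing in $\lambda$. Hence $C_*$ is an increasing bijection from $(0,\infty)$ to $(4,\infty)$. In every range, $2\lambda\le C_*$. For example, $C_*(\sqrt2)=16/3$ and $C_*(\sqrt6)=8\sqrt2$, while in range III
$$C_*(\bar v)=2\bar v\sqrt{2\sqrt2\,\bar v-2}.$$

## 3 Problem Description

The vehicle and the desired trajectory satisfy
$$\dot p=vR(\theta)e_1,\quad\dot\theta=\Omega,\qquad\dot p_d=v_dT,\quad\dot\theta_d=\Omega_d,\qquad T:=R(\theta_d)e_1 .$$
Throughout, $v_d$ and $\Omega_d$ are continuous and $|v_d|\le\bar v$ for some $\bar v>0$. No bound on $\Omega_d$ is assumed.

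The spatial error $E=XX_d^{-1}$ has angle $\theta_E=\theta-\theta_d$ and translation $p_E=p-R(\theta_E)p_d$. Put $q=R(\theta_E)^\top p_E$, $\tilde\Omega=\Omega-\Omega_d$ and $\tilde v=v-v_d$. Then
$$\dot\theta_E=\tilde\Omega,\qquad\dot q=-\tilde\Omega J(q+p_d)+\tilde vT.\tag{1}$$
We study the control
$$\tilde\Omega=k\,(q^\top Jp_d-2\sin\theta_E),\qquad\tilde v=-q^\top T,\tag{2}$$
where $k>0$. The controller of Hampsey et al. (2023) is the case $k=1$. Their Lyapunov function satisfies
$$\mathcal L=2(1-\cos\theta_E)+\tfrac12\|q\|^2,\qquad\dot{\mathcal L}=-\tilde\Omega^2/k-\tilde v^2 .$$
Thus $q$ is bounded and solutions exist for all $t\ge0$. The map $X(0)\mapsto X(t)$ is a diffeomorphism onto its image, so null sets at time $t$ pull back to null sets of initial states.

A solution *tracks* if $\theta_E\to0$ and $\|p-p_d\|\to0$. The *tracking set* is the set of initial states whose solutions track. The *escape rate* of the desired trajectory is $\lim\|p_d(t)\|^2/t$, when this limit exists. The problem is to find the escape rates at which the tracking set can have positive measure.

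**Other gains.** One may weight the first term of $\mathcal L$ by $\ell^2$ and use gains $k_\Omega,k_v>0$ in the two channels of the gradient law. Measuring length in units of $\ell$ and time in units of $1/k_v$ gives (2) with $k=k_\Omega\ell^2/k_v$. The results below therefore cover these controllers, with critical rate $k_v\ell^2C_*(\bar v/(k_v\ell))$.

**Loss of excitation.** The regressor in Hampsey et al. (2023) has rows $(2,\,p_d^\top J)$ and $(0,\,T^\top)$. On a window of fixed length starting at $t$, it maps the vector $(1,\,2Jp_d(t)/\|p_d(t)\|^2)$ to vectors of size $O(1/\|p_d(t)\|)$. It is therefore not persistently exciting when $p_d$ is unbounded.

## 4 The Spatial Error Far from the Origin

Assume in this section that $r:=\|p_d\|\to\infty$, and consider times so large that $r\ge1$. With $e=p_d/r$, write
$$T=\frac ar\,e+s\,Je,\qquad q=x\,e+y\,Je .$$
Thus $a=p_d^\top T$, $s^2=1-a^2/r^2$ and $\dot r=v_da/r$. Define a slow time $\tau$ by $\mathrm d\tau=\mathrm dt/r^2$, and denote $\mathrm d/\mathrm d\tau$ by a prime. The range of $\tau$ may be bounded. Set
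$$\eta=ry,\qquad\mu=r\tilde\Omega,\qquad\alpha=\theta_E+\frac{\mu}{kr^3},\qquad z=(\alpha,x,\mu).$$
At each time, $z$ is a global smooth coordinate on $\mathrm S^1\times\mathbb R^2$, because (2) gives the inverse
$$\theta_E=\alpha-\frac\mu{kr^3},\qquad\eta=2\sin\theta_E+\frac\mu{kr}.\tag{3}$$

**Lemma 4.1.** *The closed loop satisfies*
$$\begin{aligned}
\alpha'&=-s^2\eta-s(v_d+a)x-\mu x+\frac{v_da}{r^2}\eta-\frac{2\cos\theta_E}{r}\mu-\frac{2v_da}{kr^3}\mu,\\
x'&=s(v_d-a)\eta-a^2x+\mu\eta,\\
\mu'&=3v_da\mu+kr^3(\alpha'-r\mu).
\end{aligned}\tag{4}$$
*Along every solution, $\mu$ and $\eta$ are bounded. If the solution tracks, then $z\to0$ and $r\alpha\to0$.*

*Proof.* We have $\dot e=(v_ds/r)Je$ and $r\tilde v=-(ax+s\eta)$. Resolving (1) along $e$ and $Je$ gives
$$\dot x=\Big(\tilde\Omega+\frac{v_ds}r\Big)y+\frac ar\tilde v,\qquad
\dot\eta=-\mu(r+x)+rs\tilde v+v_d\Big(\frac ar y-sx\Big).$$
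The first identity, multiplied by $r^2$, is the equation for $x'$. Differentiating $\alpha=\theta_E+(\eta-2\sin\theta_E)/r^2$ and using $\theta_E'=r\mu$ gives the equation for $\alpha'$. Differentiating $\mu=kr^3(\alpha-\theta_E)$ gives the equation for $\mu'$.

Since $q$ is bounded and $\mu=kr(\eta-2\sin\theta_E)$, the formula for $\dot\eta$ also gives
$$\dot\mu=-kr^2\big[(1+o(1))\mu+O(\|q\|)\big].$$
Hence $\mu$ is bounded, and $\mu\to0$ if $q\to0$. By (3), $\eta$ is bounded, so $y\to0$. Finally,
$$R(\theta_E)^\top(p-p_d)=\big(x+r(1-\cos\theta_E)\big)e+\big(y+r\sin\theta_E\big)Je.\tag{5}$$
For a tracking solution, the second component gives $r\theta_E\to0$, and the first then gives $x\to0$. Thus $q\to0$, $\mu\to0$ and $r\alpha\to0$. ∎

The system has equilibria $z_{1}=(0,0,0)$ and $z_{-1}=(\pi,0,0)$. Near $z_1$, its behaviour is governed by the planar system
$$\alpha'=-2s^2\alpha-s(v_d+a)x,\qquad x'=2s(v_d-a)\alpha-a^2x.\tag{6}$$
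The next lemma makes this precise without assuming that $a$ is bounded.

**Lemma 4.2.** *Let $\sigma=\pm1$ and $\varepsilon\le1$. Suppose that, at some time, $1/r\le\varepsilon$ and two solutions lie within $\varepsilon$ of $z_\sigma$. At that time their difference $\delta=(\delta_\alpha,\delta_x,\delta_\mu)$ satisfies*
$$\begin{aligned}
\delta_\alpha'&=-2\sigma s^2\delta_\alpha-s(v_d+a)\delta_x+O(\varepsilon)\|\delta\|,\\
\delta_x'&=2\sigma s(v_d-a)\delta_\alpha-a^2\delta_x+O(\varepsilon)(1+|a|)\|\delta\|,\\
\delta_\mu'&=-kr^4\Big[\delta_\mu+\frac{sa}r\delta_x+O(\varepsilon)\|\delta\|\Big].
\end{aligned}$$
*The implied constants depend only on $k$ and $\bar v$.*

*Proof.* On the $\varepsilon$-ball about $z_\sigma$, (3) gives $\eta=O(\varepsilon)$ and $\nabla_z\eta=(2\sigma,0,0)+O(\varepsilon)$. Since $|a|\le r$, the last four terms of $\alpha'$ and the last term of $x'$ have gradients $O(\varepsilon)$ there. The mean value theorem gives the first two equations. Substituting the first into $\delta_\mu'=3v_da\delta_\mu+kr^3(\delta_\alpha'-r\delta_\mu)$ gives the third. ∎

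We also need an averaged form of (6). Let $C>0$ and $w,m\in\mathbb R$, and let $d(\tau)\ge0$ be smooth and periodic. We say that the desired trajectory *has averages* $(C,w,m,d)$ if the following hold for some $\kappa>0$.

1. The function $a$ is bounded, $s>0$ for large $t$, and $r^2/t=C+O(t^{-\kappa})$. We then fix the additive constant in $\tau$ so that $\tau=C^{-1}\log t+O(t^{-\kappa})$.
2. The integrals over $[\tau,\infty)$ of $v_d-w$, $a-m$ and $a^2-m^2-d$, taken in slow time, converge and are $O(t^{-\kappa})$.

The averaged system is
$$\xi'=\bar H(\tau)\xi,\qquad\bar H=\begin{pmatrix}-2&-(w+m)\\2(w-m)&-(m^2+d)\end{pmatrix}.\tag{7}$$
Define its *decay rate* $\lambda_0$ by requiring that the transition matrix over one period $P$ have spectral radius $e^{-\lambda_0P}$. For constant $d$, $\lambda_0$ is the least real part of a root of
$$\chi(\zeta)=\zeta^2-(2+m^2+d)\zeta+2(w^2+d).\tag{8}$$

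## 5 The Escape Limit on $\mathbf{SE}(2)$

At escape rate $C$, the radius grows like $e^{C\tau/2}$, and tracking requires $\alpha$ to decay faster than this. A large escape rate forces $v_da$ to be large on average. In (6), a large value of $|a|$ damps $x$ strongly and so prevents the coupling from accelerating the decay of $\alpha$. The following theorem locates the balance between these effects.

**Theorem 5.1.** *Let $\bar v>0$ and $k>0$, and consider the closed loop (1)–(2) with $|v_d|\le\bar v$.*

1. *If $\liminf\|p_d(t)\|^2/t>20(1+\bar v)^{3/2}$, then the tracking set is null.*
2. *If the escape rate exists and exceeds $C_*(\bar v)$, then the tracking set is null.*
3. *For every $0<C<C_*(\bar v)$ there is a smooth desired trajectory, with $|v_d|\le\bar v$, bounded $\Omega_d$ and escape rate $C$, that is tracked from almost every initial state.*

*Proof.* Write $A=ax$ and $N=\alpha^2+x^2+A^2$. For claims (1) and (2) we use Lemma A.1. It requires a positive multiple $Q$ of a form $\alpha^2-g(t)x^2$, with $g$ bounded above and away from zero, and constants $\Lambda,c_0>0$ such that
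$$Q'+2\Lambda Q\ge c_0N\ \text{ along (6) for large }t,\qquad2\Lambda<\liminf r^2/t.\tag{9}$$

**Claim (1).** Put $\Gamma=20(1+\bar v)^{3/2}$, $\beta=\frac12(1+\bar v)^{-1/2}$ and $2\Lambda=9+3\bar v<\Gamma$. Take
$$Q=\alpha^2-gx^2,\qquad g=\tfrac12+\beta\,(1-\Gamma t/r^2).$$
For large $t$ we have $\Gamma t/r^2\le1$. Hence $\frac12\le g\le1$ and
$$-g'=\beta\Gamma(1-2v_da\,t/r^2)\ge\beta\Gamma-2\beta\bar v|a|.$$
Along (6),
$$Q'=-4s^2\alpha^2-2s\big[(1+2g)v_d+(1-2g)a\big]\alpha x+2gA^2-g'x^2 .$$
The three terms of indefinite sign are bounded by
$$6\bar v|\alpha x|\le3\bar v(\alpha^2+x^2),\qquad2|\alpha A|\le4\alpha^2+\tfrac14A^2,\qquad2\beta\bar v|Ax|\le\tfrac12A^2+\tfrac12\bar vx^2 .$$
Since $\beta\Gamma=10(1+\bar v)$, it follows that $Q'+2\Lambda Q\ge\alpha^2+x^2+\frac14A^2$. This gives (9) and proves claim (1).

**Claim (2).** By claim (1), we may assume that the escape rate $C$ is finite. Let $\lambda$ be the parameter belonging to $\bar v$. We first find $c,h,n>0$ and $b\ge0$ with
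$$c^2-h^2=2,\qquad h^2+b=\lambda-2,\qquad hn+b/\bar v=c,\qquad\lambda+n^2\bar v^2+b=nC_*.\tag{10}$$
In ranges I and II, take
$$c=\sqrt\lambda,\qquad h=\sqrt{\lambda-2},\qquad n=c/h,\qquad b=0.\tag{11}$$
The last equation of (10) then reads $C_*=n(h^2+\bar v^2)$. It holds because $h^2+\bar v^2$ equals $2ch$ in range I and $\lambda h^2$ in range II. In range III, take
$$c=\frac{\sqrt2\,\lambda}{\lambda-2},\qquad n=\frac{2\sqrt{\lambda-1}}{\lambda-2},\qquad h=\sqrt2\,n,\qquad b=\frac{\lambda(\lambda^2-6\lambda+4)}{(\lambda-2)^2}.$$
Here $b\ge0$ because $\lambda\ge3+\sqrt5$. Substitution verifies (10), both sides of the last equation being $4\lambda(\lambda-1)/(\lambda-2)$.

Let $\omega=\log(r^2/(Ct))$. Then $\omega\to0$ and $\omega'=2v_da-C+o(1)$. Put $\gamma=c-h$, so that $2/\gamma=c+h$, and define
$$Q=\gamma^2\alpha^2-(1+2n\omega)x^2,\qquad S=\gamma s\alpha,\qquad V=v_dx .$$
Along (6) we have $xx'=O(N)$, and therefore
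$$\tfrac12Q'=-2S^2-2cSV+2hSA+A^2-2nVA+nCx^2+o(1)N.$$
Using (10), this can be rewritten as
$$\begin{aligned}
\tfrac12Q'+\lambda Q={}&(A+hS-nV)^2+b\,(S-V/\bar v)^2+\lambda\gamma^2(1-s^2)\alpha^2\\
&+(n^2+b/\bar v^2)(\bar v^2-v_d^2)x^2+n(C-C_*)x^2+o(1)N .
\end{aligned}$$
Each of the first five terms on the right is nonnegative. Since $2\lambda\le C_*<C$, we can choose $\Lambda=\lambda+\varepsilon$ with $0<2\varepsilon<n(C-C_*)$ and $2\Lambda<C$. Then
$$\tfrac12Q'+\Lambda Q\ge(A+hS-nV)^2+\varepsilon\gamma^2\alpha^2+\varepsilon x^2-o(1)N.$$
As $|S|\le\gamma|\alpha|$ and $|V|\le\bar v|x|$, the first three terms dominate a positive multiple of $N$. This gives (9) and proves claim (2).

**Claim (3).** Call $(w,m,d)$ *feasible* if
$$|w|<\bar v,\qquad\min_\tau d(\tau)>\frac{(C/2-wm)^2}{\bar v^2-w^2}.\tag{12}$$
We show that every feasible triple is realised by a desired trajectory, and that some feasible triple has $\lambda_0>C/2$. Proposition A.2 then gives tracking from almost every initial state.

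*Realising a feasible triple.* A square wave with values $\pm\bar v$ and mean $w$ has variance $\bar v^2-w^2$. By mollifying it, choose a smooth $1$-periodic $v_d(t)$ with $|v_d|\le\bar v$, mean $w$ and variance $\Sigma>0$ such that
$$d_1:=(C/2-wm)^2/\Sigma<\min d .$$
Choose a smooth $1$-periodic $f$ of unit mean square that is orthogonal to $1$ and to $v_d$. Set
$$a(t)=m+\frac{C/2-wm}{\Sigma}\,(v_d(t)-w)+B(t)f(t),\qquad B(t)^2=d\big(C^{-1}\log(1+t)\big)-d_1,$$
with $B>0$. With $B$ frozen, the means of $a$, $a^2$ and $v_da$ over a period are $m$, $m^2+d$ and $C/2$. Since $\dot B=O(1/t)$, integration by parts gives
$$r(t)^2:=r_0^2+2\int_0^tv_da\,\mathrm dt=r_0^2+Ct+O(\log(2+t)).$$
Take $r_0$ so large that $r\ge1+2\sup|a|$ at all times. Define
$$\psi=\arccos(a/r),\qquad\dot\phi=\frac{v_d\sin\psi}r,\qquad p_d=rR(\phi)e_1,\qquad\theta_d=\phi+\psi .$$
Then $\dot p_d=v_dT$, $p_d^\top T=a$, $s=\sin\psi>0$ and $\Omega_d=O(1/r)$. Also $\mathrm d\tau=(1+O(t^{-1}\log t))\,\mathrm dt/(Ct)$. A further integration by parts shows that the three tail integrals in the definition of averages are $O(t^{-1}\log t)$. The trajectory therefore has averages $(C,w,m,d)$.

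*Choosing a constant triple.* We next find a feasible triple with constant $d$ such that
$$\chi>0\quad\text{on }(-\infty,C/2].\tag{13}$$
If $C\le4$, take $m=0$, $w=\bar v/2$ and $d>2$ large enough for (12). Then $\chi(\zeta)=(\zeta-2)(\zeta-d)+2w^2$ satisfies (13).

If $C>4$, then $C=C_*(u)$ for some $u<\bar v$. Let $\lambda$ now be the parameter belonging to $u$. In range III, take $u<w<\bar v$ and $m=C/(2w)$. Every $d>0$ is then feasible, and $2+m^2<2\sqrt2\,u<2\sqrt2\,w$. So $\chi$ has negative discriminant for small $d>0$, and (13) holds.

In ranges I and II, use the constants (11) and define $j>0$ by $u^2=h^2(1+j^2)$. Thus $j^2=2c/h-2$ in range I and $j^2=\lambda-2$ in range II. Set
$$w=\tfrac12chj,\qquad m=\tfrac12h^2j,\qquad d=n^2(u^2-w^2).$$
The number $u^2-w^2=h^2(1+j^2-\lambda j^2/4)$ is positive, because $\lambda<4$ in range I and $\lambda^2-6\lambda+4<0$ in range II. Using $C=n(h^2+u^2)$, direct computation gives
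$$C/2-wm=n(u^2-w^2),\qquad m^2+d=\lambda+j^2,\qquad2(w^2+d)=\lambda(2+j^2).$$
The first identity and $u<\bar v$ imply (12). The other two give $\chi(\zeta)=(\zeta-\lambda)(\zeta-2-j^2)$. In range II this is a square. In range I we have $ch\le2$, so $2+j^2=2c/h\ge\lambda=C/2$. In both cases $\chi\ge0$ on $(-\infty,C/2]$. Increasing $w$ slightly, with $m$ and $d$ fixed, preserves (12) and adds a positive constant to $\chi$. This gives (13).

*Obtaining the decay rate.* If the roots of $\chi$ are real, then (13) says that $\lambda_0>C/2$. Otherwise the solutions of (7) rotate, and there is $\tau_1>0$ with $e_1^\top\exp(\tau_1\bar H)e_1=0$. Use the value $d$ for a slow time $\tau_1$, then the value $d+D$ for a slow time $1$, and repeat. As $D\to\infty$, the transition matrix over one period satisfies
$$\exp(\bar H-De_2e_2^\top)\exp(\tau_1\bar H)\longrightarrow e^{-2}e_1e_1^\top\exp(\tau_1\bar H).$$
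The limit is nilpotent and the period is fixed, so the decay rate tends to infinity. Fix $D>0$ for which it exceeds $C/2$, and mollify the resulting step function. This preserves (12) and changes the transition matrix arbitrarily little. Hence $\lambda_0>C/2$ for a smooth feasible triple, which proves claim (3). ∎

## 6 Spiral Trajectories

An outward search with evenly spaced turns follows the involute of a circle. For centre $p_c$, base radius $\rho>0$ and constant speed $v_d=\bar v$, it is given by
$$\theta_d(t)=\sqrt{1+2\bar vt/\rho},\qquad p_d=p_c+\rho\,(T-\theta_dJT).\tag{14}$$
Indeed, $\dot p_d=\rho\theta_d\dot\theta_dT=\bar vT$. Successive turns are $2\pi\rho$ apart.

### 6.1 Averages of spiral trajectories

From (14),
$$a=\rho+p_c^\top T,\qquad rs=\rho\theta_d+O(1),\qquad r^2=2\bar v\rho t+O(\sqrt t),\qquad\mathrm d\tau=\frac{1+O(1/\theta_d)}{\bar v\rho\,\theta_d}\,\mathrm d\theta_d .$$
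A continuous periodic function of $\theta_d$ with mean zero therefore has tail integral $O(1/\theta_d)$ in slow time. Hence the spiral has averages
$$C=2\bar v\rho,\qquad w=\bar v,\qquad m=\rho,\qquad d=\tfrac12\|p_c\|^2.\tag{15}$$

### 6.2 Results

**Theorem 6.1.** *Consider the spiral (14) under the control (2). Let $d=\frac12\|p_c\|^2$, and let $\lambda_0$ be the least real part of a root of (8) for the values (15).*

1. *For almost every initial state, $E\to I$ and*
$$\limsup_{t\to\infty}\frac{\log\|p-p_d\|}{\log t}=\frac12-\frac{\lambda_0}{2\bar v\rho}.$$
2. *Almost every solution tracks if*
$$2+\rho^2+d>2\bar v\rho\quad\text{and}\quad\bar v(2+\rho^2)(\bar v-\rho)+d\,(2-\bar v\rho)>0.\tag{16}$$
*Otherwise the tracking set is null.*

*Proof.* Proposition A.2 applies, since $d$ is constant and $w,m>0$. It gives claim (1). It also shows that almost every solution tracks if $\lambda_0>\bar v\rho$, and that almost none does if $\lambda_0\le\bar v\rho$. Both roots of the monic quadratic $\chi$ have real part greater than $\bar v\rho$ exactly when their sum exceeds $2\bar v\rho$ and $\chi(\bar v\rho)>0$. These are the two conditions in (16). ∎

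### 6.3 Discussion

For a spiral centred on the origin, (16) becomes the speed window
$$\rho<\bar v<\frac\rho2+\frac1\rho .$$
Tracking therefore fails if the spiral is traversed too quickly, and also if it is traversed too slowly. For $\rho\ge\sqrt2$ no constant speed succeeds. The angular gain $k$ has no effect on the window.

Hampsey et al. (2023) raise the question of choosing a good origin. For spirals, the centre can be the wrong choice: whenever $\bar v\rho<2$, condition (16) holds for all sufficiently distant origins. Take $\rho=1$ and $\bar v=\frac12$. With the origin at the centre, almost every solution has $E\to I$, yet its position error is unbounded, with growth exponent $(\sqrt7-2)/2\approx0.32$. The same spiral is tracked almost-globally precisely when the origin is more than one unit from its centre. A change of origin does not alter the escape rate, so it cannot overcome the limit in Theorem 5.1.

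Theorem 5.1 does not decide the case $C=C_*(\bar v)$. The constant $20$ in claim (1) is not optimised, although claim (3) shows that the exponent $3/2$ cannot be lowered. The trajectories constructed in claim (3) are allowed to reverse. Time-varying gains and moving origins are outside the scope of the theorem.

## 7 Conclusion

For the gradient controller built on the spatial error, distance from the origin can decide whether tracking occurs at all. We have shown that, at bounded desired speed and with constant gains, a trajectory that escapes faster than $\sqrt t$ is tracked from almost no initial state. Among trajectories that have an escape rate, we have computed the exact value separating possible almost-global tracking from almost-certain failure. For constant-speed involute spirals we have given an explicit criterion in terms of the speed, the spacing and the origin.

## APPENDIX

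**Lemma A.1.** *Let $Q=\alpha^2-g(t)x^2$, where, for large $t$, $g$ is $C^1$ and takes values in a compact subset of $(0,\infty)$. If (9) holds for some $\Lambda,c_0>0$, then the tracking set is null.*

*Proof.* Let $\varepsilon>0$ be small. Let $t_0$ be an integer so large that the hypotheses, $r\ge1/\varepsilon$ and $r^2\ge2\Lambda t$ all hold for $t\ge t_0$. Let $Z$ be the set of values $z(t_0)$ of tracking solutions with $\|z(t)\|\le\varepsilon$ for all $t\ge t_0$. For the difference $\delta$ of two such solutions, define
$$W=Q(\delta_\alpha,\delta_x)-\frac{c_0}{2k}\,\frac{\delta_\mu^2}{r^4}.$$
By Lemma 4.2 and $|sa/r|\le1$,
$$(\delta_\mu^2/r^4)'\le-k\delta_\mu^2+k\delta_x^2+O(\varepsilon)\|\delta\|^2 .$$
The remainders in the other two equations of Lemma 4.2 change $Q'$ by $O(\varepsilon)(\|\delta\|^2+a^2\delta_x^2)$. Therefore
$$W'+2\Lambda W\ge\Big(\frac{c_0}2-O(\varepsilon)\Big)\big(\|\delta\|^2+a^2\delta_x^2\big)\ge0$$
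once $\varepsilon$ is fixed small enough, independently of $t_0$. Since $2\Lambda(\tau(t)-\tau(t_0))\le\log(t/t_0)$, the inequality $W(t_0)>0$ would imply
$$r^2\delta_\alpha^2\ge r^2W\ge2\Lambda t_0W(t_0)>0\qquad\text{for all }t\ge t_0 .$$
This contradicts Lemma 4.1. Hence $W(t_0)\le0$, and $Z$ is thin. By Lemma 4.1, every tracking solution passes through one of these countably many sets. ∎

**Proposition A.2.** *Let the desired trajectory have averages $(C,w,m,d)$. Assume that $d>0$ everywhere, or that $d\equiv0$ and $wm\ne0$. Then, for almost every initial state, $E\to I$ and*
$$\|p-p_d\|=O\big(t^{1/2-\lambda_0/C+\epsilon}\big)\quad\text{for every }\epsilon>0.$$
*If also $w+m\ne0$, then $\limsup t^{\lambda_0/C-1/2}\|p-p_d\|>0$ for almost every initial state.*

*Proof.* Write $\xi=(\alpha,x)$, and let $H(\tau)$ be the matrix of (6) with $s$ replaced by $1$. The matrix $H$ is bounded, and the tail integrals of $H-\bar H$ decay exponentially in $\tau$. So does $1/r$, and $s=1+O(r^{-2})$.

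*Step 1: every solution converges to $z_1$ or $z_{-1}$.* Since $a$ is bounded, Lemma 4.1 shows that $\xi'$ is bounded. The equation $(r\mu)'=4v_da\,r\mu+kr^4(\alpha'-r\mu)$ then gives $\mu=O(1/r)$. Hence
$$\xi'=H\,(\sin\alpha,\,x)^\top+O(1/r).$$
Take any sequence $\tau_i\to\infty$. Along a subsequence, $\tau_i$ converges modulo $P$, and $\xi(\tau_i+\cdot)$ converges locally uniformly by the Arzelà–Ascoli theorem. The shifts of $H-\bar H$ converge weakly to zero. The limit is thus a bounded solution on $\mathbb R$ of $\xi'=\bar H(\sin\alpha,x)^\top$, with $d$ shifted in time.

The function $\mathcal L=2(1-\cos\alpha)+\frac12x^2+o(1)$ converges. So $2(1-\cos\alpha)+\frac12x^2$ is constant along the limit solution, and its derivative
$$-(2\sin\alpha+mx)^2-d\,x^2$$
vanishes. If $d>0$, this gives $x=\sin\alpha=0$. If $d\equiv0$, it gives $2\sin\alpha=-mx$ and $x'=-wmx$, and boundedness on $\mathbb R$ yields the same conclusion. Thus $(\sin\alpha,x)\to0$ along the original solution, and the assertion follows by continuity.

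*Step 2: the period map.* Let $\Phi_\sigma(u)$ be the transition matrix of $\bar H\operatorname{diag}(\sigma,1)$ from $0$ to $u$, and put $M_\sigma=\operatorname{diag}(\Phi_\sigma(P),0)\in\mathbb R^{3\times3}$. Square brackets will denote values at $\tau=iP$. Consider two solutions that stay within a small distance $\varepsilon$ of $z_\sigma$ on $[iP,(i+1)P]$, with $i$ large. Put $\varepsilon_i=\varepsilon+e^{-\kappa i}$, with $\kappa>0$ fixed and sufficiently small. Lemma 4.2 gives
$$\delta_\xi'=H\operatorname{diag}(\sigma,1)\delta_\xi+O(\varepsilon_i)\|\delta\|,\qquad\delta_\mu'=-kr^4\big(\delta_\mu+O(\varepsilon_i)\|\delta\|\big).$$
Here $|\delta_\mu|$ cannot increase while it exceeds $\|\delta_\xi\|$. Gronwall's inequality for $\max\{\|\delta_\xi\|,|\delta_\mu|\}$ therefore gives $\|\delta\|=O(\|\delta[i]\|)$ throughout the period. Apply variation of constants to both equations, integrating the term in $H-\bar H$ by parts. For $0\le u\le P$, this yields
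$$\delta_\xi(iP+u)=\Phi_\sigma(u)\delta_\xi[i]+O(\varepsilon_i)\|\delta[i]\|,\qquad\delta[i+1]=M_\sigma\delta[i]+O(\varepsilon_i)\|\delta[i]\|.\tag{17}$$

*Step 3: almost no solution converges to $z_{-1}$.* There is a quadratic form $W$ on $\mathbb R^3$, positive somewhere, such that $W(M_{-1}\delta)-W(\delta)$ is positive definite. If $d>0$, take $W=2\delta_\alpha^2-\delta_x^2-\delta_\mu^2$. This works because along $\bar H\operatorname{diag}(-1,1)$,
$$(2\delta_\alpha^2-\delta_x^2)'=2(2\delta_\alpha-m\delta_x)^2+2d\,\delta_x^2 .$$
If $d\equiv0$, that matrix is constant with determinant $-2w^2<0$. In this case take the square of its unstable eigencoordinate, minus the squares of its stable eigencoordinate and of $\delta_\mu$.

Fix $\varepsilon$ small and $i_0$ large. Consider two solutions that converge to $z_{-1}$ and stay within $\varepsilon$ of it from $i_0P$ onwards. By (17), $W(\delta[i])$ is nondecreasing for $i\ge i_0$. It tends to zero, so $W(\delta[i_0])\le0$. The states of such solutions at $i_0P$ form a thin set, and we take the union over $i_0$.

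*Step 4: the upper bound.* We have $\lambda_0>0$. Indeed, if $d>0$, then $2\alpha^2+x^2$ has negative definite derivative along (7). If $d\equiv0$, then $\bar H$ has negative trace and determinant $2w^2>0$.

By Steps 1 and 3, almost every solution has $z\to0$, and hence $E\to I$. Apply (17) to such a solution and the zero solution, in a norm for which $\|M_1\|$ is close to its spectral radius $e^{-\lambda_0P}$. This gives
$$\|z\|=O(e^{-(\lambda_0-\epsilon)\tau})\quad\text{for every }\epsilon>0.\tag{18}$$
By (3) and (5), $\|p-p_d\|=O(r\|z\|)$. Since $r\sim\sqrt{Ct}$ and $e^{C\tau}\sim t$, the upper bound follows.

*Step 5: the lower bound.* Let $w+m\ne0$, and call a solution *fast* if $z\to0$ and $e^{\lambda_0\tau}\alpha\to0$. Let $\nu$ be an eigenvalue of $M_1$ with $|\nu|=e^{-\lambda_0P}$, and let $l$ be a corresponding left eigenvector, possibly complex.

A solution of (7) whose first component vanishes on $[0,P]$ is zero, because $w+m\neq0$. Thus $\xi\mapsto\max_{0\le u\le P}|e_1^\top\Phi_1(u)\xi|$ is a norm. For a fast solution, the two parts of (17) consequently give
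$$\|\xi[i]\|\le o(|\nu|^i)+o(1)\|z[i]\|,\qquad|\mu[i]|\le o(1)\|z[i-1]\|.$$
Together these imply $\nu^{-i}z[i]\to0$.

For large $i_0$, consider the fast solutions with $\|z\|\le e^{-\lambda_0\tau/2}$ for all $\tau\ge i_0P$. By (18), every fast solution is of this kind for some $i_0$. After decreasing $\kappa$, differences of these solutions satisfy
$$\delta[i+1]=M_1\delta[i]+O(e^{-\kappa i})\|\delta[i]\|,\qquad i\ge i_0,$$
with uniform constants. For $i_0$ large it follows that $\|\delta[i]\|\le K(|\nu|e^{\kappa/2})^{i-i_0}\|\delta[i_0]\|$, with $K$ independent of $i_0$. Summing the increments of $\nu^{i_0-i}\,l\delta[i]$ gives
$$0=\lim_{i\to\infty}\nu^{i_0-i}\,l\delta[i]=l\delta[i_0]+O(e^{-\kappa i_0})\|\delta[i_0]\|.$$
For large $i_0$, the differences $\delta[i_0]$ therefore avoid an open cone about any fixed real vector on which $l$ is nonzero. The corresponding states form a thin set, so almost no solution is fast.

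Finally, when $z\to0$, the second component of (5) equals $(1+o(1))r\alpha+O(|\mu|/r^2)$. By (18), the last term is $o(t^{1/2-\lambda_0/C})$. Every such solution that is not fast therefore satisfies the stated lower bound. ∎
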